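# A short proof of the screening bounds for HSIC correlation with nonrandom bounded kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short common proof of the three screening theorems of Yang, Yin and Zhang for Hilbert–Schmidt Independence Criterion correlation. It rests on a count of index quadruples and an algebraic identity. The kernels are nonrandom and bounded, and the constant in each exponent is given explicitly in terms of the smallest population HSIC variance involved. When that variance is bounded away from zero, we recover all the published rates, including their dependence on the number of slices of a continuous response. Examples show that the bounds can fail if that variance tends to zero, or if the bandwidth is estimated from heavy-tailed data.

*AMS 2010 subject classifications:* primary 62H20; secondary 60E15, 62G20

*Keywords:* Bounded differences; Hilbert–Schmidt independence criterion; Slicing; Sufficient variable selection; Sure screening

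## 1. Introduction

When predictors far outnumber observations, it is common to rank them by a measure of dependence and discard most of them before fitting a model. Fan and Lv [3] justified this practice for Pearson correlation. Model-free versions use distance correlation [7], Kolmogorov statistics [8] or kernel correlation [11]. Yang et al. [13] used Hilbert–Schmidt Independence Criterion (HSIC) correlation in marginal, one-stage and two-stage procedures. Their Theorems 1–3 give, for each procedure, an exponential deviation bound, rank consistency and sure screening.

The work in such theorems lies in the deviation bound. Gretton et al. [4] and Li et al. [7] split the covariance into three terms and treated each through a U-statistic. Song et al. [12] treated an unbiased, unnormalized estimator as a single U-statistic. The closest earlier work, and the shortest route we know to the first two theorems, is that of Cortes et al. [2, Section 4.1], where HSIC correlation is called centered alignment. They proved perturbation and bias lemmas for centered Gram matrices, applied McDiarmid's inequality, and passed to the ratio. This does not yield the third theorem. Applied separately in each of $S$ slices, it gives an exponent of order $n^{1-2\nu}/S^3$ for a deviation of order $n^{-\nu}$, whereas [13] states $n^{1-2\nu}/S^2$.

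In this paper, we derive all three theorems from two lemmas, each proved in a few lines. The first replaces the Gram matrix calculations by one count, which controls both the bias and the effect of a single observation. The second handles the normalization by an identity, whose rearrangement gives the factor $S^2$. The only concentration results we import are McDiarmid's inequality and, for the sample quantiles, the Dvoretzky–Kiefer–Wolfowitz inequality.

Our statements make two qualifications explicit. The kernels are nonrandom, and the constants depend on the population HSIC variances in the denominators of the correlations. In the third theorem these variances must be positive within each population slice. Section 4 shows that the published statements are false if read with constants independent of these variances, or with sample-variance bandwidths and no tail condition. On the other hand, we do not need the assumption of [13] that observations within slices are iid.

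The ingredients have precedents. HSIC was written as a V-statistic of degree four in [5], and a factorized four-point kernel for distance covariance appears in [1]. Separating out tuples with repeated indices is classical [6]. The use of bounded differences and the first-order treatment of the ratio follow [2], and our second-order bound is a global form of the delta method. Comparing sample and population slices follows [8]. The proofs of [13] are in an online supplement, which we have not consulted.

Section 2 defines the measures and Section 3 states the theorems. Section 4 gives the examples, and Section 5 closes with a discussion. The theorems are proved in the Appendix.

Throughout, we observe $n$ iid copies of $(\mathbf X,Y)$, where $\mathbf X=(X_1,\ldots,X_p)^\top$, and $\mathbf X_{-\alpha}$ is $\mathbf X$ with $X_\alpha$ removed. The dimension and the distribution may depend on $n$. The response may be multivariate unless it is sliced.

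## 2. Methodology

### 2.1. HSIC correlation

Let $P$ be the law of a pair $(\mathbf U,\mathbf V)$, and let $K$ and $L$ be symmetric positive definite kernels with values in $[0,1]$. For independent copies $(\mathbf U_i,\mathbf V_i)$, write $K_{ij}=K(\mathbf U_i,\mathbf U_j)$ and $L_{ij}=L(\mathbf V_i,\mathbf V_j)$. The HSIC covariance [4] is

$$H_0(P)=\mathrm E(K_{12}L_{12})-2\,\mathrm E(K_{12}L_{13})+\mathrm E(K_{12})\,\mathrm E(L_{12}). \tag{1}$$

The HSIC variances $H_1(P)$ and $H_2(P)$ are the same quantity for $(\mathbf U,\mathbf U)$ and $(\mathbf V,\mathbf V)$. Put

$$h_0=(K_{12}-K_{13})(L_{12}-L_{24}),$$

and define $h_1$ with $K$ in both factors and $h_2$ with $L$ in both factors. Expanding the product shows that

$$H_j(P)=\int h_j\,dP^4,\qquad |h_j|\le1,\qquad j\in\{0,1,2\}. \tag{2}$$

The quantity (1) is a squared Hilbert–Schmidt norm. It is also the inner product of the two doubly centered kernels in $L^2(P\times P)$; see [4] and [2, Section 2.3]. Hence, by the Cauchy–Schwarz inequality,

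$$0\le H_0(P)\le\sqrt{H_1(P)H_2(P)}. \tag{3}$$

The HSIC correlation is $R(P)=H_0(P)/\sqrt{H_1(P)H_2(P)}\in[0,1]$, with $0/0=0$. Its sample version is $R(\hat P)$, where $\hat P$ is the empirical law. Both (2) and (3) apply to $\hat P$ as to any other law.

### 2.2. Screening measures

The three measures of [13] are as follows.

(i) The *marginal* measure $u_\alpha$ is the HSIC correlation of $Y$ and $X_\alpha$.

(ii) The *one-stage* measure $u^*_\alpha$ is the HSIC correlation of $(Y,\mathbf X_{-\alpha})$ and $X_\alpha$.

(iii) For the *two-stage* measure, let $Y$ have a continuous distribution function $F$, and let $2\le S\le n/2$. Cut the line at the sample quantiles $\ell_s=Y_{(\lceil ns/S\rceil)}$, $1\le s<S$, and set $\ell_0=-\infty$, $\ell_S=\infty$. Let $P_{\alpha,s}$ be the population law of $(X_\alpha,\mathbf X_{-\alpha})$ given $Y\in[\ell_{s-1},\ell_s)$, with the cut points held fixed. Then $u^{**}_\alpha=\sum_{s=1}^S R(P_{\alpha,s})$.

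The estimators $\hat u_\alpha$, $\hat u^*_\alpha$ and $\hat u^{**}_\alpha$ replace each law by the empirical law of the sample or of the slice. We write $P^o_{\alpha,s}$ for the analog of $P_{\alpha,s}$ when the cuts are population quantiles.

## 3. Theoretical properties

Fix $c>0$ and $\nu\in[0,1/2)$. For marginal screening, the active and selected sets are

$$\mathcal D_1=\{\alpha:u_\alpha>0\},\qquad \hat{\mathcal D}_1=\{\alpha:\hat u_\alpha\ge cn^{-\nu}\}.$$

We keep the condition labels of [13].

(C1): The kernels are nonrandom, universal, nonnegative and bounded. As rescaling does not change $R$, we take the bound to be 1.

(C2): $u_\alpha\ge2cn^{-\nu}$ for every $\alpha\in\mathcal D_1$.

If one member of a pair is almost surely constant, its population and sample correlations both vanish. We omit such pairs from the minima below, and set an empty minimum equal to 1. Let $\kappa$ be the smallest HSIC variance in the denominators of $u_1,\ldots,u_p$. A nonconstant variable has positive HSIC variance under a universal kernel, so $0<\kappa\le1$.

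**Theorem 1.** *Assume* (C1). *For every $\alpha$ and $t\in(0,1]$,*

$$\Pr(|\hat u_\alpha-u_\alpha|\ge t)\le6\exp(-n\kappa^2t^2/2^9). \tag{4}$$

*Put $c_1=\kappa^2\min(c,1)^2/2^9$ and $\epsilon_n=6\exp(-c_1n^{1-2\nu})$. Then*

$$\Pr\Big(\max_{1\le\alpha\le p}|\hat u_\alpha-u_\alpha|\ge cn^{-\nu}\Big)\le p\,\epsilon_n. \tag{5}$$

*If* (C2) *also holds and $s_n=|\mathcal D_1|$, then*

$$\Pr\Big(\max_{\alpha\notin\mathcal D_1}\hat u_\alpha<\min_{\alpha\in\mathcal D_1}\hat u_\alpha\Big)\ge1-p\,\epsilon_n, \tag{6}$$

$$\Pr(\mathcal D_1\subseteq\hat{\mathcal D}_1)\ge1-s_n\epsilon_n. \tag{7}$$

For a fixed distribution and fixed kernels, this gives Theorem 1 of [13] with no further hypothesis. When $p$ grows, one constant $c_1$ serves for all $n$ provided $\kappa$ stays bounded away from zero. The error probabilities then vanish if $\ln p=o(n^{1-2\nu})$.

For the one-stage measure, define $\mathcal D^*$, $\hat{\mathcal D}^*$, $\kappa^*$ and condition (C2\*) in the same way from $u^*_\alpha$ and $\hat u^*_\alpha$.

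**Theorem 2.** *Under* (C1), *inequalities* (4) *and* (5) *hold for $\hat u^*_\alpha$ and $u^*_\alpha$, with $\kappa^*$ in place of $\kappa$. If* (C2\*) *also holds, so do* (6) *and* (7), *with $\mathcal D^*$, $\hat{\mathcal D}^*$ and $s_n=|\mathcal D^*|$.*

For the two-stage measure, define $\mathcal D^{**}$, $\hat{\mathcal D}^{**}$ and (C2\*\*) likewise, and put

$$\kappa^{**}=\min_{\alpha,s}\min\{H_1(P^o_{\alpha,s}),H_2(P^o_{\alpha,s})\}.$$

This is positive if no predictor is constant on a population slice. Let $g_\alpha(y)$ be the HSIC correlation of $X_\alpha$ and $\mathbf X_{-\alpha}$ given $Y=y$. The remaining condition we take from [13] is the following.

(C4\*\*): For every $\alpha$ and every interval $I=[b_1,b_2)$ of positive probability, the HSIC correlation of $X_\alpha$ and $\mathbf X_{-\alpha}$ given $Y\in I$ lies between $\inf_I g_\alpha$ and $\sup_I g_\alpha$. Moreover, for every $\epsilon>0$, if $|\Pr(Y\in I)-1/S|\le\epsilon$, then $\sup_I g_\alpha-\inf_I g_\alpha\le\epsilon/2$.

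**Theorem 3.** *Assume* (C1), *and suppose that $Y$ is continuous, $2\le S\le n/2$ and $\kappa^{**}>0$. For every $\alpha$ and $t\in(0,1]$,*

$$\Pr(|\hat u^{**}_\alpha-u^{**}_\alpha|\ge t)\le8S\exp\{-n(\kappa^{**})^2t^2/(2^{14}S^2)\}. \tag{8}$$

*Hence* (5) *holds for $\hat u^{**}_\alpha$ and $u^{**}_\alpha$, with*

$$\epsilon_n=8S\exp(-c_1n^{1-2\nu}/S^2),\qquad c_1=(\kappa^{**})^2\min(c,1)^2/2^{14}.$$

*Under* (C4\*\*), *$u^{**}_\alpha$ is nonrandom and equals $\sum_sR(P^o_{\alpha,s})$. If* (C2\*\*) *holds as well, then* (6) *and* (7) *hold with this $\epsilon_n$, and with $\mathcal D^{**}$, $\hat{\mathcal D}^{**}$ and $s_n=|\mathcal D^{**}|$.*

These are the three bounds in Theorem 3 of [13], with the two exponentials there merged into one. The number of slices may grow with $n$; for $S>n/2$ the published bounds are vacuous. The iid-within-slices condition (C3\*\*) of [13] is not used. Two remarks in the Appendix treat the population-quantile target without (C4\*\*), and a discrete response.

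## 4. Examples

Both examples use Gaussian kernels.

**Example 1** (The constants must depend on the variances). Take unit bandwidth. Let $Y$ be uniform on $(-1,1)$ and $A=\mathbf 1(Y>0)$. Let $B_\alpha$ be Bernoulli with mean $(\alpha+1)^{-2}$, independent of $Y$, and set $X_\alpha=B_\alpha+\delta_\alpha A$. By dominated convergence, $u_\alpha\to0$ as $\delta_\alpha\to0$. We may therefore fix $\delta_\alpha>0$ with $u_\alpha\le1/\alpha$.

Let $p=n$. With probability at least $1-1/n$, all sampled values of $B_n$ are zero. The Gram matrix of the last predictor then has entries $\gamma+(1-\gamma)\mathbf 1(A_i=A_j)$, where $\gamma=\exp(-\delta_n^2/2)$. By (2), the sample correlation does not depend on $\gamma<1$. Thus $\hat u_n$ equals the sample HSIC correlation of $Y$ and $A$, which converges in probability to a positive number. The left side of (5) tends to 1, although $p\exp(-c_1n^{1-2\nu})\to0$ for every fixed $c_1>0$.

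Keeping only the last predictor gives the same failure for the one-stage measure. For the two-stage measure, take $p=S=2$ and $X_1=X_2=B_n$. The predictors are iid within slices, (C4\*\*) holds with $g_\alpha\equiv1$, and $u^{**}_\alpha=2$. Yet $\hat u^{**}_\alpha=0$ with probability at least $1-1/n$.

**Example 2** (Estimated bandwidths need further assumptions). In their implementation, Yang et al. [13, Eq. (1)] scale the Gaussian kernel by the sample covariance. Let $X$ and $Y$ be independent, each with survival function $x^{-3}$ on $[1,\infty)$. Their HSIC correlation is zero at every bandwidth.

With probability at least $n^{-18}/2$, both coordinates of the first observation exceed $n^3$, while all other coordinates are at most $n$. On this event, each sample variance is asymptotic to $M^2/n$, where $M$ is the corresponding large coordinate. Both Gram matrices are then entrywise within $O(n^{-3})$ of the matrix with entry 0 when exactly one index is 1, and entry 1 otherwise. That matrix has HSIC variance $4(n-1)^2/n^4$. By (2), all three $H_j(\hat P)$ equal $4n^{-2}+O(n^{-3})$, so $R(\hat P)=1-O(1/n)$. An error near 1 thus has at least polynomially small probability, which rules out an exponential bound.

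## 5. Discussion

The three theorems share one mechanism. The HSIC covariance and variances are averages of a bounded function over quadruples, and the correlation is linear in them up to a quadratic error. Linear errors from different slices partly cancel, which is why the exponent contains $S^2$ rather than $S^3$.

The explicit constants also show where the theorems are informative. For a vector of $q$ independent standard normal coordinates and the unit-bandwidth Gaussian kernel, the HSIC variance is at most $\mathrm E(K_{12}^2)=5^{-q/2}$. A lower bound on $\kappa^*$ or $\kappa^{**}$ that is uniform in $p$ is therefore a real restriction on the kernel and the design.

## Appendix. Proofs

We use two published inequalities.

*McDiarmid's inequality* [10]. Let $T$ be a function of independent variables, and suppose that changing the $i$th variable changes $T$ by at most $a_i$. Then $\Pr(|T-\mathrm ET|\ge t)\le2\exp(-2t^2/\sum_i a_i^2)$ for $t>0$.

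*The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality* [9]. The empirical distribution function $F_n$ of $n$ iid draws from $F$ satisfies $\Pr(\sup|F_n-F|\ge t)\le2\exp(-2nt^2)$ for $t>0$.

### A.1. Two lemmas

**Lemma 1.** *Let independent variables be divided into $N$ blocks of sizes $m_s\ge m$. In block $s$, let all but at most one variable have law $P_s$, and let $\hat P_s$ be the empirical law. If $|f_s|\le B$ and $T=\sum_s\int f_s\,d(\hat P_s^4-P_s^4)$, then*

$$\Pr(|T|\ge t)\le2\exp\{-mt^2/(128NB^2)\},\qquad 0<t\le2B.$$

**Proof.** Among the index quadruples of block $s$, a fraction at most $4/m_s$ contain a given index, and a fraction at most $6/m_s$ repeat an index. So one variable in that block changes $T$ by at most $8B/m_s$. Also $|\mathrm ET|\le20BN/m$, since four distinct nonexceptional variables have law $P_s^4$.

If $t\ge40BN/m$, apply McDiarmid's inequality at $t/2$, with $\sum_i a_i^2\le64B^2N/m$. Otherwise $mt^2/(128NB^2)<80/128<\ln2$, and the claimed bound exceeds 1. □

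**Lemma 2.** *Let $P$ and $Q$ be laws with $H_1(P),H_2(P)\ge k>0$. Put $\Delta_j=H_j(Q)-H_j(P)$, $d=\max_j|\Delta_j|/k$, and*

$$\Lambda=\frac{\Delta_0}{\sqrt{H_1(P)H_2(P)}}-\frac{R(P)}2\left\{\frac{\Delta_1}{H_1(P)}+\frac{\Delta_2}{H_2(P)}\right\}.$$

*Then $|R(Q)-R(P)|\le2d$ and $|R(Q)-R(P)-\Lambda|\le4d^2$.*

**Proof.** Let $x=\Delta_0/\sqrt{H_1(P)H_2(P)}$, $y=H_1(Q)/H_1(P)$ and $z=H_2(Q)/H_2(P)$. Then $|x|,|y-1|,|z-1|\le d$. We have $R(Q)\sqrt{yz}=R(P)+x$, which by (3) is true even if $yz=0$. Thus

$$R(Q)-R(P)=x+R(Q)(1-\sqrt{yz}).$$

As $\sqrt{yz}$ lies between $y$ and $z$, the first bound follows. Subtracting $\Lambda=x+R(P)\{1-(y+z)/2\}$ gives

$$R(Q)-R(P)-\Lambda=\{R(Q)-R(P)\}(1-\sqrt{yz})+\tfrac12R(P)(\sqrt y-\sqrt z)^2.$$

Each term is at most $2d^2$ in absolute value, because $|\sqrt y-\sqrt z|\le|y-1|+|z-1|$. □

### A.2. Proof of Theorems 1 and 2

By Lemma 2, $|\hat u_\alpha-u_\alpha|\ge t$ forces $|\Delta_j|\ge\kappa t/2$ for one of the three values of $j$. By (2), Lemma 1 with $N=B=1$ and $m=n$ gives (4).

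Take $t=\min(c,1)n^{-\nu}$. A union bound gives (5). Under (C2), an error below $cn^{-\nu}$ puts an active estimate above $cn^{-\nu}$ and an inactive one below it. A union bound over all indices gives (6), and one over the active indices gives (7).

The argument applies to any pair of random vectors, so it also proves Theorem 2. □

### A.3. Proof of Theorem 3

Fix $\alpha$ and drop it from the notation. Write $\kappa$ for $\kappa^{**}$, and $\hat P_s$ for the empirical law of slice $s$.

*Step 1: the slices are independent blocks.* Condition on the indices and values of the $S-1$ observations that supply the cut points, and on the slice labels of all the others. Given the cut-point observations, this only requires each remaining response to lie in a prescribed interval, as ties have probability zero. Independent variables remain independent when conditioned on such a product event.

Hence the slices satisfy the hypothesis of Lemma 1 with laws $P_s$. The only exceptional variable in a slice is the cut-point observation at its left end, now a constant. Each slice has at least $n/S-1\ge n/(2S)$ members, so we take $m=n/(2S)$.

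*Step 2: their variances are not small.* Let $\eta=\max_{1\le s<S}|F(\ell_s)-s/S|$. Since $F_n(\ell_s-)\le s/S\le F_n(\ell_s)$ and $F$ is continuous, $\eta\le\sup|F_n-F|$.

The laws obtained by conditioning on events $A$ and $A'$ are at $L^1$ distance

$$\mathrm E\left|\frac{\mathbf 1_A}{\Pr(A)}-\frac{\mathbf 1_{A'}}{\Pr(A')}\right|\le\frac{2\Pr(A\triangle A')}{\Pr(A')}.$$

For a sample slice and its population counterpart, this is at most $4S\eta$. Taking fourfold products multiplies the distance by at most 4, so (2) gives

$$|H_j(P_s)-H_j(P^o_s)|\le16S\eta. \tag{9}$$

On the event $G=\{\eta\le\kappa/(32S)\}$, all $H_1(P_s)$ and $H_2(P_s)$ are therefore at least $\kappa/2$. This event is determined by the cut points, and the DKW inequality gives

$$\Pr(G^c)\le2\exp\{-n\kappa^2/(2^9S^2)\}.$$

*Step 3: sum over the slices.* Work conditionally as in Step 1, on $G$. Apply Lemma 2 to $(P_s,\hat P_s)$ with $k=\kappa/2$, to get

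$$|\hat u^{**}-u^{**}|\le\Big|\sum_s\Lambda_s\Big|+4\sum_sd_s^2.$$

By (2), $\Lambda_s=\int f_s\,d(\hat P_s^4-P_s^4)$, where $f_s$ is a linear combination of $h_0,h_1,h_2$ determined by $P_s$, and $|f_s|\le4/\kappa$. By Lemma 1 with $N=S$, the first term reaches $t/2$ with probability at most

$$2\exp\{-n\kappa^2t^2/(2^{14}S^2)\}.$$

The second term reaches $t/2$ only if one of the $3S$ errors $|H_j(\hat P_s)-H_j(P_s)|$ reaches $\kappa\sqrt{t/(32S)}$. By Lemma 1 with $N=B=1$, this has probability at most

$$6S\exp\{-n\kappa^2t/(2^{13}S^2)\}.$$

Average over the conditioning and add $\Pr(G^c)$. Since $t\le1$ and $6S+4\le8S$, we obtain (8). A union bound gives the analog of (5).

*Step 4: the target.* Assume (C4\*\*). Letting $\epsilon\to0$ shows that $g$ is constant on every interval $[b_1,b_2)$ of probability exactly $1/S$, with infinite endpoints allowed as for the slices. Any $y_1<y_2$ with $F(y_2)-F(y_1)<1/S$ lie in a common such interval. As $F$ is continuous, any two points are joined by a finite chain of such pairs. So $g$ is constant.

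The first part of (C4\*\*) now gives $R(P_s)=R(P^o_s)=g$ for every $s$. Thus $u^{**}$ and $\mathcal D^{**}$ are nonrandom, and the analogs of (6) and (7) follow as in Section A.2. □

**Remark 1.** Let $u^o=\sum_sR(P^o_s)$. Without (C4\*\*), Lemma 2 and (9) still give $|u^{**}-u^o|\le32S^2\eta/\kappa$. Combining the DKW inequality with (8) at $t/2$ yields

$$\Pr(|\hat u^{**}-u^o|\ge t)\le9S\exp\{-n\kappa^2t^2/(2^{14}S^4)\},\qquad 0<t\le1.$$

For fixed $S$, the published rates thus hold without (C4\*\*) if the target, the active set and (C2\*\*) are defined through $u^o$.

**Remark 2.** Suppose instead that $Y\in\{1,\ldots,S\}$, that the slices are its classes, and that $\Pr(Y=s)\ge\rho/S$ for all $s$ and some $\rho>0$. Let $\kappa>0$ bound the HSIC variances within classes from below. By McDiarmid's inequality, every class has at least $\rho n/(2S)$ members, except with probability at most $2S\exp\{-n\rho^2/(2S^2)\}$. Condition on the labels and apply Step 3 with $m=\rho n/(2S)$. This gives (8) with $9S$ in place of $8S$ and $\rho^2n$ in place of $n$.
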